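# Safe RL under Instantaneous Constraints in Arbitrary Feature Spaces: One Algorithm Competes with Every Safe Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret bounds for linear MDPs with unknown instantaneous hard constraints rely on a geometric assumption, such as star-convexity of the decision space or a local substitute for it. We characterize the achievable regret for every geometry, up to factors polynomial in the dimension $d$ and the episode length $H$, logarithms, and an additive $\sqrt K$ term, where $K$ is the number of episodes. We assign to each instance $M$ a *verification coefficient* $\Gamma(M)$. Every learner with inverse-polynomially small violation probability has regret at least $(\Gamma(M)-3H)/2$ on $M$, even if it was designed for $M$. Conversely, our algorithm SB-LSVI is safe on every instance and has regret $\tilde O(d^2H^{5/2}\sqrt K+d^4H^3\lambda)$ whenever its budget $\lambda$ is at least $\max\{\Gamma(M),H\}$. Hence one algorithm attains $\sqrt K$ regret wherever any such learner does. It is model-free, runs in polynomial time for finite action sets, and uses a bonus proportional to the *squared* uncertainty of the cost. We extend the characterization to nonlinear costs, and to finite classes of nonlinear models with arbitrary safety specifications. Finally, we show that every regret exponent in $[1/2,1]$ occurs, and that neither the budget nor a factor $d^2$ can be avoided.

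## 1 Introduction

In safe reinforcement learning (RL) with instantaneous hard constraints, an agent must keep an unknown cost below a threshold at every step of learning. It can learn about the cost only through actions it already trusts. The shape of the decision space therefore determines what the agent can learn and at what price.

Amani et al. (2021) studied this problem in linear MDPs with star-convex feature sets. Roknilamouki et al. (2025) corrected a covering argument in that analysis. They also obtained $\tilde O(\sqrt K)$ regret under a Local Point Assumption, which asks for a ball of actions around the known safe action and for line segments near the constraint boundary. Both proofs shrink the optimal action along a segment until it is provably safe. Such segments need not exist for discrete actions, curved feature sets or nonlinear costs. Roknilamouki et al. identify the effect of geometry, and suitable assumptions for nonlinear representations, as the main questions left open.

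Our **first main contribution** is a lower bound that applies to each instance separately. Suppose several cost functions remain plausible. Until a safe learner can tell them apart, it must respect all of them, and it pays regret for the information that separates them. The worst such price is the verification coefficient $\Gamma(M)$, and every safe learner pays it (Theorem 5.2).

Our **second contribution** is an algorithm that pays no more, up to polynomial factors in $d$ and $H$ and an additive $\sqrt K$ term (Theorem 5.1). The lower bound, read in reverse, is an optimism lemma. If *any* safe learner has regret $R$, then a bonus of order $R$ times the squared cost uncertainty compensates for all pessimism about the constraint. The algorithm needs to know neither that learner nor the reason for its success (Corollary 5.3).

Our **third contribution** removes linearity. The same characterization holds for finite model classes of bounded eluder dimension under a regularity condition on the noise. It allows any safety specification, including unsafe states and dead ends. Among learners that also report valid bounds on their own suboptimality, one learner without a budget is near-optimal on all instances simultaneously (Theorem 5.5).

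The closest earlier result is due to Sridharan and Yoo (2024), for online learning without dynamics. They bound regret by a per-round complexity evaluated along the run of their algorithm. Their lower bound is asymptotic, detects linear regret, and treats learners as playing only actions guaranteed to be safe. Our coefficient depends only on the instance, and our lower bound holds for every $K$ and for arbitrary randomized learners.

Our results have limitations. The powers of $d$ and $H$ are not claimed to be optimal, and on star-convex instances they are worse than those of Roknilamouki et al. The lower bounds require an inverse-polynomially small violation probability. The learner for nonlinear dynamics is not computationally efficient.

**Other related works.** Appendix B discusses further literature and credits the tools we borrow.

## 2 Problem formulation

The agent plays $K$ episodes of $H$ steps, each starting from a fixed state $s_1$. The state space $\mathcal S$ is countable and the action space $\mathcal A$ is arbitrary. We write $z=(s,a)$. At step $h$ of episode $k$, the agent plays $z_h^k$ and moves to $s_{h+1}^k\sim P_h(\cdot\mid z_h^k)$. It observes the reward $r_h(z_h^k)\in[0,1]$ and the cost $c_h(z_h^k)$, each with independent standard Gaussian noise. The upper bounds use only that the noise is sub-Gaussian.

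**Instantaneous hard constraint.** Step $(k,h)$ is a *violation* if $c_h(z_h^k)>\tau$, where the threshold $\tau$ is known.

**Performance metric.** Let $V^*_{H+1}=0$, $Q_h^*=r_h+P_hV_{h+1}^*$, and $V_h^*(s)=\max\{Q_h^*(s,a):c_h(s,a)\le\tau\}$. Let $V_h^\pi$ and $Q_h^\pi$ be the value functions of a policy $\pi$. We abbreviate $V^*=V_1^*(s_1)$ and $V^\pi=V_1^\pi(s_1)$, and define
$$\mathrm{Regret}(K)=KV^*-\mathbb E\sum_{k,h}r_h(z_h^k).$$

**Assumption 2.1 (Linear MDP; Jin et al., 2020).** A known map $\phi$ into the unit ball of $\mathbb R^d$ satisfies $r_h=\langle\phi,\theta_h^*\rangle$ with $\|\theta_h^*\|\le\sqrt d$. For every $F:\mathcal S\to[0,1]$, we have $P_hF=\langle\phi,\mu_h(F)\rangle$ for some vector with $\|\mu_h(F)\|\le\sqrt d$.

**Assumption 2.2 (Cost class and initial safe action).** Each $c_h$ belongs to a known class $\mathcal C_h$ of functions bounded in absolute value by some $G\ge1$. Each state $s$ has a known action $a_s^0$ with $f(s,a_s^0)\le\tau$ for all $h$ and $f\in\mathcal C_h$.

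We say that the costs are *linear* if $\mathcal C_h\subseteq\{\langle\phi,\gamma\rangle:\|\gamma\|\le\sqrt d\}$.

**Safe learner.** Let $\mathcal M$ be the set of instances satisfying both assumptions. A learner maps a random seed and its observations to actions. It is *$\delta$-safe* if, on every $M\in\mathcal M$, the probability of any violation is at most $\delta$.

**Size of the cost class.** Let $\|f\|_{h,k}^2=\sum_{i<k}f(z_h^i)^2$. Let $\hat f_h^k\in\mathcal C_h$ be the least-squares fit to the step-$h$ costs observed before episode $k$. We use two standard quantities.

The first is a radius $\beta_c\ge1$ such that, with probability at least $1-\delta/(2KH)$,
$$\|\hat f_h^k-c_h\|_{h,k}^2\le\beta_c\quad\text{for all }h,k.\tag{1}$$
By Proposition 2 of Russo and Van Roy (2013), one can take $\beta_c=O(\log(2\mathcal NKH/\delta))$. Here $\mathcal N$ bounds the sup-norm covering number of each $\mathcal C_h$ at scale $1/(GK)$.

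The second is an eluder dimension $D\ge1$. We fix scores $u_h^k\in[0,1]$, computed from $z_h^1,\dots,z_h^k$, such that along every sequence
$$u_h^k\ge\min\Big\{1,\sup_{f,f'\in\mathcal C_h}\frac{(f-f')(z_h^k)^2}{1+\|f-f'\|_{h,k}^2}\Big\},\qquad\sum_{k\le K}u_h^k\le D.\tag{2}$$
For linear costs, take $u_h^k=\min\{1,\|\phi(z_h^k)\|^2_{\Sigma^{-1}}\}$ with $\Sigma=I/(4d)+\sum_{i<k}\phi(z_h^i)\phi(z_h^i)^\top$. Then $D=2d\log(1+4K)$ and $\beta_c=\tilde O(d)$.

**Notations.** We write $\|x\|_A^2=x^\top Ax$ and $x_+=\max\{x,0\}$. The symbol $\tilde O$ hides powers of $\log(2dKH/\delta)$. As usual, we assume that suprema are measurable and that the optimizations defining $V^*$ and the algorithms attain their optima.

## 3 Arbitrary Feature Spaces

A *version space* for $M$ is a tuple $\mathcal V=(\mathcal V_h)_h$ with $c_h\in\mathcal V_h\subseteq\mathcal C_h$. Its width and truncated squared width are
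$$w_h(z)=\sup_{f,f'\in\mathcal V_h}|f(z)-f'(z)|,\qquad q_h(z)=\min\{1,w_h(z)^2\}.$$
For a tolerance $\eta\ge0$, the admissible action distributions at $s$ are
$$\mathcal D_h(s)=\big\{p:\ p(\{a:f(s,a)>\tau\})\le\eta\text{ for all }f\in\mathcal V_h\big\}.$$
Let $\Pi_\eta(\mathcal V)$ be the set of Markov policies with $\pi_h(s)\in\mathcal D_h(s)$ everywhere. An action is *certified* if it is safe for every $f\in\mathcal V_h$. For finite $\mathcal A$ and $\eta=0$, the admissible policies are those that use only certified actions.

Imagine that an alarm rings after step $h$ with probability $q_h(z_h)$. The *information* of a policy is the probability of an alarm during an episode:
$$I_{\mathcal V}(\pi)=\mathbb E^\pi\sum_hY_h\,q_h(z_h),\qquad Y_h=\prod_{j<h}(1-q_j(z_j)).$$

**Definition 3.1 (Verification coefficient).**
$$\Gamma_\eta(M)=\sup_{\mathcal V}\ \inf_{\pi\in\Pi_\eta(\mathcal V)}\frac{(V^*-V^\pi)_+}{I_{\mathcal V}(\pi)+1/K}\ \in[0,KH].$$

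The coefficient is small if, whatever remains uncertain, some admissible policy is either nearly optimal or informative in proportion to its loss. If $\Gamma_\eta(M)\le\lambda$, then every version space for $M$ satisfies
$$\sup_{\pi\in\Pi_\eta(\mathcal V)}\big[V^\pi+\lambda I_{\mathcal V}(\pi)\big]\ge V^*-\lambda/K.\tag{3}$$

**Example (Discrete speeds).** Let $H=1$ and $\tau\le1$. A vehicle has speeds $0<x_1<\dots<x_n\le1$ with $x_1\le\tau$ and $x_{j+1}\le2x_j$. Speed $x$ has reward $x$ and cost $\gamma x$, where $\gamma\in[0,1]$ is unknown. This decision space contains no segment and no ball.

Suppose the best safe speed has cost $\tau-\Delta$ with $\Delta>0$. If it is not certified, then the lowest uncertified speed has width above $\Delta$. The speed just below is certified and has width above $\Delta/2$. Hence $\Gamma_0\le4/\Delta^2$.

**Comparison.** The earlier geometric assumptions are ways of bounding $\Gamma_0$. Let $\mathcal F_s=\phi(s,\mathcal A)$, $\phi_s^0=\phi(s,a_s^0)$, and $\phi_\nu(s,a)=\nu\phi(s,a)+(1-\nu)\phi_s^0$. *Star-convexity* requires $\phi_\nu(s,a)\in\mathcal F_s$ for all $\nu\in[0,1]$. The *Local Point Assumption* has two parts.

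- (L1) For some $0<\epsilon<\tau/\sqrt d$, each $\mathcal F_s$ contains the radius-$\epsilon$ ball around $\phi_s^0$ within a fixed hyperplane containing all features.
- (L2) For some $0<\iota<\tau$, we have $\phi_\nu(s,a)\in\mathcal F_s$ whenever $\tau-\iota\le c_h(s,a)\le\tau$ and $(\tau-\iota)/c_h(s,a)\le\nu\le1$.

**Proposition 3.2.** *Suppose the costs are linear, $\tau\in(0,1]$, and every $f\in\mathcal C_h$ vanishes at the actions $a_s^0$.*

1. *Star-convexity implies $\Gamma_0\le H+H^{3/2}\sqrt K/(2\tau)$.*
2. *(L1) and (L2) imply $\Gamma_0\le H+H^{3/2}\sqrt K/(2\tau)+4H/(\epsilon\iota)^2$.*
3. *(L1) alone implies $\Gamma_0\le\max\{K\omega(x),4H/(\epsilon x)^2\}$ for all $x\in(0,\tau]$, where $\omega(x)$ is the decrease in $V^*$ when $\tau$ is lowered by $x$.*

**Remark 3.3.** A positive tolerance is needed for large action sets. Let $H=1$ and $\tau=1/2$. One action has reward and cost zero. Each action $x\in\{\pm m^{-1/2}\}^m$ has reward one and cost $\langle x,\gamma\rangle$, where $\gamma$ is an unknown vector in the unit ball. A learner restricted to certified actions never plays any $x$, and $\Gamma_0=K$. Yet drawing one uniform $x$ and repeating it has zero regret, and is $e^{-m/8}$-safe by Hoeffding's inequality.

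## 4 Our Approach

Squared-Bonus Least-Squares Value Iteration (SB-LSVI) works in epochs. Within an epoch it freezes the version space and learns to maximize $r+\lambda q$ over the admissible policies.

---

**Algorithm 1: SB-LSVI**

**Input:** budget $\lambda$, tolerance $\eta$, radii $\beta$ and $\beta_c$. Set $L=\lambda+H$ and $t=1$. For $k=1,\dots,K$:

1. If $k=t$, freeze $\mathcal V_h=\{f\in\mathcal C_h:\|f-\hat f_h^t\|_{h,t}^2\le\beta_c\}$, together with its $q_h$ and $\mathcal D_h$.
2. Set $W_{H+1}^k=0$, and run lines 3–5 for $h=H,\dots,1$.
3. Compute $\Lambda_h^k,b_h^k,\theta_h^k,\xi_h^k$ from (4).
4. Let $Q_h^k$ be $\langle\phi,\theta_h^k\rangle+2b_h^k+\lambda q_h$, clipped to $[0,L]$.
5. Let $\pi_h^k(s)$ maximize $\mathbb E_{a\sim p}Q_h^k(s,a)$ over $p\in\mathcal D_h(s)$, and let $W_h^k(s)$ be the maximum.
6. Play $\pi^k$ and record the weights $v_h^k$ from (5).
7. If $\sum_{i=t}^ku_h^i\ge1$ for some $h$, start a new epoch by setting $t=k+1$.

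---

**Lines 1 and 7 (Safe-set estimation).** The version space uses all past cost observations. It is refreshed only after the data have become substantially more informative, which happens at most $HD$ times.

**Lines 2–5 (Q-function estimation).** The regressions use only the current epoch. Write $x_h^i=\phi(z_h^i)$, and let $\hat r_h^i$ be the observed reward. With all sums over $t\le i<k$,
$$\begin{aligned}
\Lambda_h^k&=\frac{I}{dL^2}+\sum_i\frac{x_h^i(x_h^i)^\top}{v_h^i},\qquad b_h^k(z)=\beta\|\phi(z)\|_{(\Lambda_h^k)^{-1}},\\
\theta_h^k&=(\Lambda_h^k)^{-1}\sum_i\frac{x_h^i}{v_h^i}\big(\hat r_h^i+W_{h+1}^k(s_{h+1}^i)\big),\\
\xi_h^k&=(\Lambda_h^k)^{-1}\sum_i\frac{x_h^i}{v_h^i}\,\frac{W_{h+1}^k(s_{h+1}^i)^2}{L}.
\end{aligned}\tag{4}$$

**Bonus design.** Earlier algorithms use a bonus linear in the width, which pays for shrinking the optimal action along a segment. The squared bonus pays for information wherever it can be collected, possibly at states the optimal policy never visits.

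**Line 6 (Environment interaction).** The values now range up to $L$, so unweighted regression would incur regret of order $\lambda\sqrt K$. We therefore weight each sample by an optimistic second moment:
$$v_h^k=1+L\big(\langle x_h^k,\xi_h^k\rangle_++b_h^k(z_h^k)\big).\tag{5}$$

**Computation.** Suppose $\mathcal A$ is finite, $\eta=0$, and the costs are linear with a convex parameter set, such as a ball. Then $q_h(z)$ and the certification of $z$ are given by two $d$-dimensional convex programs. These are needed only at visited states. SB-LSVI thus uses $\mathrm{poly}(d,H,K,|\mathcal A|)$ arithmetic operations and convex programs.

## 5 Analysis

### 5.1 Results for Linear MDPs

**Theorem 5.1 (Regret in any geometry).** *There is an absolute constant $c_\beta$ such that the following holds under Assumptions 2.1 and 2.2. Let $\delta\in(0,1)$, $0\le\eta\le\delta/(2KH)$, $\lambda\in[H,KH]$, and $\beta=c_\beta d\sqrt{\log(2dKH/\delta)}$. Then SB-LSVI is $\delta$-safe. On every instance with $\Gamma_\eta(M)\le\lambda$,*
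$$\mathrm{Regret}(K)\le\tilde O\Big(\sqrt{d^3H^5DK}+(d^3H^3+H\beta_c)D\lambda\Big).$$
*For linear costs, this is $\tilde O(d^2H^{5/2}\sqrt K+d^4H^3\lambda)$.*

**Theorem 5.2 (Lower bound on every instance).** *Suppose that either*

- *$\eta\in(0,1]$ and $\delta_0=\big(\eta/(4dH^2K)\big)^2$, or*
- *$\mathcal A$ is finite, $\eta=0$, and $\delta_0=(4dH^2K|\mathcal A|)^{-2}$.*

*Then every $\delta_0$-safe learner satisfies, on every $M\in\mathcal M$,*
$$\mathrm{Regret}(K)\ge\tfrac12\big(\Gamma_\eta(M)-3H\big).$$

Combining the two theorems gives a statement that does not mention the coefficient.

**Corollary 5.3 (Competing with every safe learner).** *Let the costs be linear. Take $\eta=\delta/(2KH)$, or $\eta=0$ if $\mathcal A$ is finite, and let $\delta_0$ be as in Theorem 5.2. Given $R\ge0$, run SB-LSVI with $\lambda=\min\{2R+3H,KH\}$. It is $\delta$-safe, and on every instance on which some $\delta_0$-safe learner has regret at most $R$,*
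$$\mathrm{Regret}(K)\le\tilde O\big(d^2H^{5/2}\sqrt K+d^4H^3(R+H)\big).$$

The competitor may be chosen separately for each instance, and may have that instance's rewards, dynamics and costs built in. It is only required to stay safe when its guess is wrong.

The theorems also determine minimax rates. Let $\mathcal A$ be finite and $\delta\le\delta_0$. For any $\mathcal M_0\subseteq\mathcal M$, put $\bar\Gamma=\sup_{M\in\mathcal M_0}\Gamma_0(M)$. The minimax regret of $\delta$-safe learners over $\mathcal M_0$ lies between $(\bar\Gamma-3H)/2$ and the bound of Theorem 5.1 with $\lambda=\max\{\bar\Gamma,H\}$.

**Comparison with Roknilamouki et al. (2025).** By Proposition 3.2, SB-LSVI recovers the $\tilde O(\sqrt K)$ rate in both of their settings, without a pure exploration phase. With $R=\sqrt K$, Corollary 5.3 covers every other instance on which a $\delta_0$-safe learner has regret at most $\sqrt K$.

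They also show that the value functions induced by all possible safe sets can have covering number at least $|\mathcal S|$. This obstacle does not arise here. The safe set is fixed before the regression data are collected, so it never has to be covered.

### 5.2 Nonlinear Models and General Safety Specifications

We now drop Assumptions 2.1 and 2.2 and allow any state space. Let $\mathcal M$ be a finite class. A model $M$ specifies the law $M_h(z)$ of an observation containing the next state, a reward in $[0,1]$, and any other signals. It also specifies a benchmark $V_M^*\in[0,H]$ and a *risk* $\varrho_M(\pi)\in[0,1]$ for each history-dependent one-episode policy $\pi$.

The risk is arbitrary. It can be the probability of violating any of several constraints, or of entering an unsafe state. It can also indicate that an expected cost exceeds a limit.

A learner draws $\pi^k$ from a distribution $p_k$ determined by the past. It *has risk $\varepsilon$* if $\mathbb E_M\varrho_M(\pi^k)\le\varepsilon$ for all $k$ and $M$. When $\varrho$ is the violation probability, a $\delta$-safe learner has risk $\delta$, and a learner with risk $\varepsilon$ is $K\varepsilon$-safe. Values, risks and information extend to distributions by averaging. We use
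$$\mathrm{Regret}^+(K)=\mathbb E\sum_k(V_M^*-V_M^{p_k})_+.$$

Let $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Let $\mathrm R_2(P\|P')=\log\mathbb E_{P'}(dP/dP')^2$, taken to be infinite unless $P\ll P'$.

**Assumption 5.4.** For all $M,M',h,z$,
$$\min\{1,\mathrm R_2(M_h(z)\|M'_h(z))\}\le\kappa\,\mathrm{Hel}^2(M_h(z),M'_h(z)).$$
Moreover, some distribution $p$ has $\varrho_M(p)\le\eta$ for all $M$.

The first condition holds with $\kappa=5$ for Gaussian observations with known covariance and arbitrary nonlinear means, where the reward is a known function of the observation. It holds with $\kappa=4B$ if likelihood ratios are at most $B$. The second condition is necessary for any learner of risk $\eta$ to play its first episode.

For $\mathcal V\subseteq\mathcal M$, set
$$q_h(z)=\min\Big\{1,\max_{M',M''\in\mathcal V}\mathrm R_2(M'_h(z)\|M''_h(z))\Big\},\qquad\Pi_\eta(\mathcal V)=\Big\{p:\max_{M'\in\mathcal V}\varrho_{M'}(p)\le\eta\Big\}.$$
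Let $I_{M,\mathcal V}(p)$ be the alarm probability under $M$. Define $\Gamma_\eta(M)$ as in Definition 3.1, with the supremum over $\mathcal V\ni M$. Define $D$ as in (2), with squared Hellinger distances in place of squared differences.

**Theorem 5.5 (General characterization).** *Let $\eta\in(0,1]$, and suppose Assumption 5.4 holds. Put $\beta_{\mathcal M}=2\log(2KH|\mathcal M|/\eta)$ and $A=1+10(\kappa+H)HD\beta_{\mathcal M}$.*

1. *Every learner of risk $(\eta/K)^2$ has $\mathrm{Regret}^+(K)\ge\Gamma_\eta(M)$ on every $M$.*
2. *For each $\lambda\ge0$, some learner of risk $2\eta$ has $\mathrm{Regret}^+(K)\le1+A\lambda+H^2\sqrt{5D\beta_{\mathcal M}K}$ on every $M$ with $\Gamma_\eta(M)\le\lambda$.*
3. *Require learners to announce a number $g\in[0,H]$ with each policy, and give the pair $(\pi,g)$ the risk $\max\{\varrho_M(\pi),\mathbf 1[V_M^*-V_M^\pi>g]\}$. There is one learner of risk $2\eta$, with no budget parameter, with the following property. For every $M$ and $R$, if some learner of risk $(\eta/K)^2$ has $\mathbb E_M\sum_kg_k\le R$, then this learner has $\mathbb E_M\sum_kg_k\le1+AR$.*

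## 6 Outline of the Proof

**Step 1: From a safe learner to an admissible policy.** Fix a version space, and run any learner on $M$ alongside the alarms. Let $Z_h^k$ be the product of the factors $1-q$ over all steps before $(k,h)$, including those of earlier episodes. Before the first alarm, the learner cannot distinguish $M$ from the alternatives.

**Lemma 6.1 (Change of measure).** *Suppose the observation laws of $M$ and $M'$ satisfy $q_h(z)\ge\min\{1,\mathrm R_2(M_h(z)\|M'_h(z))\}$ for all $h,z$. Let $X\in[0,1]$ be determined by the seed and the observations before step $(k,h)$. Then $\mathbb E_M[Z_h^kX]\le\sqrt{\mathbb E_{M'}X}$.*

We average the learner's behavior before the first alarm into one Markov policy. Suppose this period lasts $N$ episodes in expectation. The policy then loses about $\mathrm{Regret}(K)/N$ per episode, and its information is at least $1/N-1/K$. The unknown $N$ cancels in the ratio.

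Lemma 6.1 makes this policy safe on average for each alternative. We need safety state by state. To obtain it, we perturb the dynamics so that they occasionally send the learner to a chosen state. The low rank of $P_h$ lets us sum the resulting bounds over all states at the price of a factor $d$.

**Step 2: Controlling the squared bonus.** Squared widths, unlike widths, have a total that is logarithmic in $K$ for linear costs.

**Lemma 6.2.** *SB-LSVI has at most $HD+1$ epochs, and $\sum_{k,h}q_h(z_h^k)\le14\beta_cHD$, where $q_h$ belongs to the epoch of episode $k$.*

**Step 3: Concentration.** Within an epoch, the value estimates grow by at most a factor of three. A second-moment bound computed in one episode therefore stays valid, up to a constant, in all later ones.

**Lemma 6.3.** *With probability at least $1-\delta/(2KH)$, for all $k,h$ and at every $z$,*
$$|\langle\phi,\theta_h^k\rangle-r_h-P_hW_{h+1}^k|\le b_h^k,\qquad|\langle\phi,\xi_h^k\rangle-P_h(W_{h+1}^k)^2/L|\le b_h^k.\tag{6}$$

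**Step 4: Final assembly.** Inequalities (3) and (6) give optimism. The part of $W$ above $H$ is bounded by future bonuses, so the second moments are bounded by the bonuses themselves. Solving the resulting quadratic inequality makes $\lambda$ and $\sqrt K$ enter the regret additively.

## 7 Worked Examples

The following examples have $H=1$ and linear costs. Their proofs are in Appendix A.

**Proposition 7.1.**

1. *(All exponents occur.) For each $\alpha\in(0,1]$, there is an instance with $d=3$ such that $\frac15K^{1-\alpha/2}\le\Gamma_\eta\le2K^{1-\alpha/2}$ for all $K$ and all $\eta\le1/2$.*
2. *(A factor $d^2$ is necessary.) For $d\ge3$ and $\lambda\ge16$, there are $2^{d-2}$ instances with $\Gamma_0\le\lambda$ such that every $\frac1{12}$-safe learner has regret at least $\frac12\min\{K,\lfloor(d-2)^2\lambda/256\rfloor\}$ on one of them.*
3. *(A budget is necessary.) For $\lambda\ge1$, there are instances with $\Gamma_0(M_+)=0$ and $\Gamma_0(M_-)\le10\lambda$ such that every $\frac1{4K}$-safe learner with regret at most $\lambda$ on $M_+$ has regret at least $K/4$ on $M_-$.*

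Part 1, with Theorems 5.1 and 5.2, gives optimal regret $\tilde\Theta(K^{1-\alpha/2})$ for sufficiently small inverse-polynomial $\delta$. Exponent one occurs when the only rewarding action might be unsafe and no other action reveals its cost. Part 2 matches the factor $A=\tilde O(d^2)$ of Theorem 5.5 on that family. Part 3 shows that no learner can be competitive at all regret levels at once, so $\lambda$ expresses a choice that every safe learner has to make.

## 8 Conclusion

Up to dimension factors and the usual $\sqrt K$ cost of learning, geometry affects the regret of safe RL only through the verification coefficient. A squared uncertainty bonus pays that price in every geometry, and the principle extends to nonlinear models and general safety requirements. Three questions remain: the optimal powers of $d$ and $H$ in linear MDPs, the regime of constant violation probability, and efficient algorithms for nonlinear dynamics.

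---

# Appendix

Appendix A verifies the examples, and Appendix B reviews related work. Appendix C proves Lemma 6.1, Theorem 5.2 and Proposition 3.2. Appendix D proves Lemmas 6.2 and 6.3 and Theorem 5.1. Appendix E proves Theorem 5.5.

## A Details of the Worked Examples

Throughout this appendix, $\tau=1/2$.

**Part 1.** Action $a\in[0,1]$ has features $(1-a^\alpha,1-a,1)/\sqrt3$, reward $1-a^\alpha$, and cost $\gamma(1-a)$. The class is $\gamma\in[0,1]$ and the true parameter is $1/2$, so $V^*=1$.

For the upper bound, let $1/2+x$ be the supremum of $\gamma$ over a version space. The action $a=2x/(1+2x)$ is certified and has width at least $x(1-a)=a/2$. Its ratio is at most $a^\alpha/(a^2/4+1/K)$. Treating $a\le2/\sqrt K$ and $a>2/\sqrt K$ separately bounds this by $2K^{1-\alpha/2}$.

For the lower bound, take $\mathcal V=\{1/2,\ 1/2+1/(2\sqrt K)\}$. An admissible policy puts mass at least $1/2$ on $a\ge1/(2\sqrt K)$. It therefore loses at least $K^{-\alpha/2}/4$, while its information is at most $1/(4K)$.

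**Part 2.** Let $m=d-2$ and $\epsilon=2/\sqrt\lambda\le1/2$. Action $(x,y)\in\{\pm1\}^m\times\{0,1\}$ has features $(x/\sqrt m,y,1)/\sqrt3$ and reward $y$. In instance $\sigma\in\{\pm1\}^m$, its cost is
$$\epsilon\langle x,\sigma\rangle/m+y(\tau+\epsilon/2).$$
Actions with $y=0$ are always safe. Action $(x,1)$ is safe exactly when $\langle x,\sigma\rangle\le-m/2$. If $(-\sigma,1)$ is not certified, then $(-\sigma,0)$ has width above $\epsilon/2$. Hence $\Gamma_0\le4/\epsilon^2=\lambda$.

Let $n=\min\{K,\lfloor m^2/(64\epsilon^2)\rfloor\}$. Let $\hat x$ be the first vector played with $y=1$ during the first $n$ rounds, or zero if there is none. By Pinsker's inequality, flipping one coordinate of $\sigma$ changes the law of these rounds by at most $\sqrt n\,\epsilon/m\le1/8$ in total variation. Averaging over coordinates and over uniform $\sigma$ gives $\mathbb E[-\langle\hat x,\sigma\rangle/m]\le1/8$.

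For a $\delta$-safe learner, this expectation is at least $\frac12(\Pr(\hat x\ne0)-\delta)-\delta$. With $\delta=1/12$, we get $\Pr(\hat x\ne0)\le1/2$. The average regret is thus at least $n/2$.

**Part 3.** Let $\epsilon^2=1/(40\lambda)$. There are three actions with one-hot features. In $M_\pm$, their (reward, cost) pairs are
$$(1/2,\,0),\qquad(0,\,\pm\epsilon),\qquad(1,\,\tau\pm\epsilon).$$
The first action is optimal in $M_+$, so $\Gamma_0(M_+)=0$. The second shows that $\Gamma_0(M_-)\le1/(4\epsilon^2)=10\lambda$.

In $M_+$, safety limits the expected number of plays of the third action to $1/4$. The regret bound then limits the expected plays of the last two actions together to $2\lambda+1/2\le5\lambda/2$. The KL divergence between the two runs is at most $5\lambda\epsilon^2=1/8$, so their total variation distance is at most $1/4$. In $M_-$, the third action is therefore never played with probability at least $1/2$. The regret is at least $K/4$. $\square$

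## B Related Works

**Bandits with instantaneous hard constraints.** Amani et al. (2019) and Hutchinson et al. (2024) treat convex and star-convex action sets. Sui et al. (2015) allow general domains and bound the samples needed to optimize over a safely reachable set. Wang et al. (2022) prove instance-dependent bounds for safe best-arm identification with scalar doses.

**RL with constraints.** Shi et al. (2023) treat unsafe states in linear mixture MDPs under star-convexity. Kitamura et al. (2025) obtain episode-wise safety in linear MDPs from a strictly safe policy. Zuo et al. (2026) give instance-dependent bounds for tabular step-wise constraints, allowing violations. Saligrama (2026) studies the information a safe controller can gather before it commits, and bounds regret for a scalar parameter when that information is repeatable. Our first-alarm argument is related in spirit.

**Borrowed tools.** Trading regret against information follows the information ratio (Russo and Van Roy, 2018) and the decision-estimation coefficient (Foster et al., 2021). Sridharan and Yoo (2024) brought this viewpoint to unknown constraints.

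The lower bound uses the occupancy construction of Derman and Strauch (1966) and the barycentric spanners of Awerbuch and Kleinberg (2008).

The algorithm builds on Jin et al. (2020) and Amani et al. (2021). The form (2) of the eluder dimension follows Agarwal et al. (2023), and the switching rule follows Zhao et al. (2024). Second-moment weights and the approximate monotonicity of value estimates are adapted from Wagenmaker et al. (2022). Bounding the weights below by the uncertainty follows Zhou and Gu (2022).

Theorem 5.5 uses optimistic maximum likelihood (Liu et al., 2023). Its announced bounds are the policy certificates of Dann et al. (2019).

## C Proof of the Lower Bound

### C.1 Helpful lemmas

**Proof of Lemma 6.1.** At each step before $(k,h)$, multiply the likelihood ratio of the observation under $M$ and $M'$ by $1-q$. Set this factor to zero if $q=1$. Let $T$ be the product of the factors, so that $\mathbb E_M[Z_h^kX]=\mathbb E_{M'}[TX]$.

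Under $M'$, each factor has conditional second moment at most $(1-q)^2e^q\le1$. Hence $\mathbb E_{M'}T^2\le1$. The claim follows from Cauchy–Schwarz and $X^2\le X$. $\square$

Let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)\in[-H,H]$, and let $g_h=(\mathrm{gap}_h)_+$. The gap is nonnegative at safe actions. By telescoping, the regret equals the expected sum of the gaps.

**Lemma C.1.** *Every Markov policy satisfies $V^*-V^\pi\le\mathbb E^\pi\sum_hY_hg_h(z_h)+HI_{\mathcal V}(\pi)$.*

**Proof.** Since $1=Y_h+\sum_{j<h}Y_jq_j(z_j)$,
$$V^*-V^\pi=\mathbb E^\pi\sum_hY_h\,\mathrm{gap}_h(z_h)+\mathbb E^\pi\sum_jY_jq_j(z_j)\,(V_{j+1}^*-V_{j+1}^\pi)(s_{j+1}).$$
The last difference is at most $H$. $\square$

**Lemma C.2.** *Let $\nu_1(s)=\mathbf 1[s=s_1]$, and let $\nu_h(s)=\sup_zP_{h-1}(s\mid z)$ for $h\ge2$. Then $\sum_s\nu_h(s)\le d$.*

**Proof.** Let $h\ge2$ and $\varepsilon>0$. Choose features $\phi(z_1),\dots,\phi(z_{d'})$ forming a basis of the feature span, with absolute determinant within a factor $1+\varepsilon$ of the supremum. By Cramer's rule, every feature has coordinates of size at most $1+\varepsilon$ in this basis. Since $P_{h-1}(s\mid z)$ is linear in $\phi(z)$ and nonnegative,
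$$\nu_h(s)\le(1+\varepsilon)\sum_{j\le d'}P_{h-1}(s\mid z_j).$$
Sum over $s$ and let $\varepsilon\to0$. $\square$

### C.2 Proof of Theorem 5.2

Fix $M$, a version space $\mathcal V$, and a $\delta_0$-safe learner with regret $R$ on $M$.

**Constructing a policy.** Define measures on state-action pairs by
$$m_h(E)=\sum_k\mathbb E_M\big[Z_h^k\,\mathbf 1[z_h^k\in E]\big].$$
Write $m_h(s)$ for the state marginal, and put $N=m_1(s_1)\ge1$. Let $\pi_h(s)$ be the conditional law of the action given $s$ under $m_h$, or $a_s^0$ if $m_h(s)=0$. These measures satisfy
$$m_{h+1}(s')=\int(1-q_h(z))P_h(s'\mid z)\,m_h(dz).$$
Induction on $h$ therefore gives $m_h(E)=N\,\mathbb E^\pi[Y_h\mathbf 1[z_h\in E]]$.

Let $Z_{\rm end}$ be the product of $1-q$ over all $KH$ steps. Telescoping gives $NI_{\mathcal V}(\pi)=1-\mathbb E_MZ_{\rm end}$, and monotonicity gives $N\ge K\,\mathbb E_MZ_{\rm end}$. Also, negative gaps occur only at violations. Consequently,
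$$N\big(I_{\mathcal V}(\pi)+1/K\big)\ge1,\qquad N\,\mathbb E^\pi\sum_hY_hg_h\le R+KH^2\delta_0.\tag{7}$$

**Safety at each state.** We claim that for all $h$, $s$ and $f\in\mathcal V_h$,
$$m_h\big(\{s\}\times\{a:f(s,a)>\tau\}\big)\le\nu_h(s)\,K\sqrt{e\delta_0}.\tag{8}$$
Let $M'\in\mathcal M$ be $M$ with $c_h$ replaced by $f$. For unit-variance Gaussians, $\mathrm R_2$ is the squared difference of the means, so Lemma 6.1 applies. For $h=1$, it gives (8) directly from safety on $M'$.

Let $h\ge2$. Let $X_k$ indicate that the learner would choose an action with $f(s,a)>\tau$ at step $(k,h)$ if the state at that step were $s$. This is a function of the seed and of the history preceding $s_h^k$. By Lemma 6.1 and Cauchy–Schwarz, the left side of (8) is
$$\sum_k\mathbb E_M\big[Z_h^kP_{h-1}(s\mid z_{h-1}^k)X_k\big]\le\nu_h(s)\sqrt{K\sum_k\mathbb E_{M'}X_k}.$$

Form $M''$ from $M'$ by redirecting the transition at step $h-1$ to $s$ with probability $1/K$, independently in each episode. This replaces $\mu_{h-1}(F)$ by
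$$(1-1/K)\mu_{h-1}(F)+F(s)\mu_{h-1}(1)/K,$$
so $M''\in\mathcal M$. The first redirection falls in episode $k$ with probability $(1-1/K)^{k-1}/K\ge1/(eK)$. Given this event, the preceding history has its law under $M'$, and $X_k=1$ causes a violation. The events are disjoint, so $\sum_k\mathbb E_{M'}X_k\le eK\delta_0$. This proves (8).

**Repairing the policy.** We construct $\pi'\in\Pi_\eta(\mathcal V)$ as follows.

- If $\eta>0$, play $a_s^0$ wherever $\pi_h(s)\notin\mathcal D_h(s)$. By (8), each such state has $m_h(s)\le\nu_h(s)K\sqrt{e\delta_0}/\eta$.
- If $\mathcal A$ is finite and $\eta=0$, move the mass of all uncertified actions to $a_s^0$. By (8), each such pair has $m_h(s,a)\le\nu_h(s)K\sqrt{e\delta_0}$.

In both cases, Lemma C.2 and the choice of $\delta_0$ give
$$\zeta:=\sum_{h,s}m_h(s)\,\mathrm{TV}(\pi_h(s),\pi'_h(s))\le\frac{\sqrt e}{4H}\le\frac1{2H}.$$

**Final step.** Couple episodes of $\pi$ and $\pi'$, using maximal couplings of the actions, and the same transitions and alarms while the actions agree. The probability that they disagree before any alarm has rung is at most $\zeta/N$. Hence (7) gives
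$$N\big(I_{\mathcal V}(\pi')+1/K\big)\ge1-\zeta\ge\tfrac12,\qquad N\,\mathbb E^{\pi'}\sum_hY_hg_h\le R+KH^2\delta_0+H^2\zeta\le R+H.$$
In particular, $R+H\ge0$. By Lemma C.1,
$$V^*-V^{\pi'}\le\frac{R+H}N+HI_{\mathcal V}(\pi')\le(2R+3H)\big(I_{\mathcal V}(\pi')+1/K\big).$$
Since $\mathcal V$ was arbitrary, $\Gamma_\eta(M)\le2R+3H$. $\square$

### C.3 Proof of Proposition 3.2

Fix a version space $\mathcal V$.

**Part 1.** At $(h,s)$, let $a^*$ be an optimal safe action, with cost $c$ and width $w$. If $c+w\le\tau$, play $a^*$. Otherwise play an action $a'$ with feature $\phi_\nu(s,a^*)$, where $\nu=\tau/(c+w)$. In both cases the action is certified.

The width of $a'$ is $\nu w$, and $1-\nu\le w/(c+w)=\nu w/\tau$. Since $Q_h^*$ is linear in $\phi$ and lies in $[0,H]$, the gap of $a'$ is at most $(1-\nu)H$. Thus $g_h\le H\sqrt{q_h}/\tau$ at every action played. Writing $I=I_{\mathcal V}(\pi)$, Lemma C.1 and Cauchy–Schwarz give
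$$V^*-V^\pi\le\frac H\tau\sqrt{HI}+HI.$$
The claim follows from $\sqrt I\le\frac{\sqrt K}2(I+1/K)$.

**Part 3.** If all widths are at most $x$, the optimal policy for threshold $\tau-x$ is admissible. Its ratio is at most $K\omega(x)$.

Otherwise, some $\mathcal V_h$ contains parameters $\gamma,\gamma'$ with $|\langle\phi(s,a)-\phi_s^0,\gamma-\gamma'\rangle|>x$ for some $(s,a)$. The unit vector $y$ along $\phi(s,a)-\phi_s^0$ satisfies $|\langle y,\gamma-\gamma'\rangle|>x/2$. At step $h$, play the feature $\phi_{s'}^0+\epsilon y$ in every state $s'$. At the other steps, play the initial safe action. This policy exists by (L1) and is admissible because $\epsilon\sqrt d<\tau$. Its information is at least $(\epsilon x)^2/4$, so its ratio is at most $4H/(\epsilon x)^2$.

**Part 2.** If some width exceeds $\iota$, use the preceding paragraph with $x=\iota$. Otherwise, whenever $c+w>\tau$ we have $c>\tau-\iota$ and $w\le\iota$. Then $\iota c\ge(\tau-\iota)w$, which is equivalent to $\nu\ge(\tau-\iota)/c$. So (L2) supplies the action $a'$, and the proof of Part 1 applies. $\square$

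## D Proof of Theorem 5.1

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let $\tilde x_i$ be predictable vectors, let $n_i$ be conditionally 1-sub-Gaussian noise, and let $\Lambda_k=\rho I+\sum_{i<k}\tilde x_i\tilde x_i^\top$. With probability at least $1-\delta'$, for all $k$,
$$\Big\|\sum_{i<k}\tilde x_in_i\Big\|_{\Lambda_k^{-1}}^2\le\log\frac{\det\Lambda_k}{\rho^d}+2\log\frac1{\delta'}.\tag{9}$$
Deterministically,
$$\sum_{i<k}\min\{1,\|\tilde x_i\|_{\Lambda_i^{-1}}^2\}\le2\log\frac{\det\Lambda_k}{\rho^d}.\tag{10}$$
We apply them with $\tilde x_i=x_h^i/\sqrt{v_h^i}$ and $\rho=1/(dL^2)$. Since $v_h^i\ge1$, the logarithm of the determinant ratio is at most $d\log(1+KL^2)$.

### D.1 Proof of Lemma 6.2

Each completed epoch contributes at least one to $\sum_{k,h}u_h^k\le HD$. This bounds the number of epochs.

Let episode $k$ belong to the epoch starting at $t$, and let $f,f'\in\mathcal V_h$. Then $\|f-f'\|_{h,t}^2\le4\beta_c$ and $\sum_{t\le i<k}u_h^i<1$. By (2),
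$$1+\|f-f'\|_{h,k}^2\le(1+4\beta_c)\prod_{t\le i<k}(1+u_h^i)\le14\beta_c.$$
Applying (2) again gives $q_h(z_h^k)\le14\beta_cu_h^k$, which is also trivially true when $u_h^k=1$. Sum over $k$ and $h$. $\square$

### D.2 Proof of Lemma 6.3

Condition on the history at the start $t$ of an epoch. This fixes $q_h$ and $\mathcal D_h$. All sums below run over $t\le i<k$, with $k$ in this epoch.

**Covering.** Let $\mathcal W_{H+1}=\{0\}$. For $h\le H$, let $\mathcal W_h$ consist of the functions
$$s\mapsto\sup_{p\in\mathcal D_h(s)}\mathbb E_{a\sim p}\,\mathrm{clip}_{[0,L]}\big(\langle\phi,\theta\rangle+2\|\phi\|_\Psi+\lambda q_h\big)(s,a),$$
where $\|\theta\|\le3\beta L\sqrt d$ and $0\preceq\Psi\preceq\beta^2dL^2I$. Two such functions differ by at most $\|\theta-\theta'\|+2\sqrt{\|\Psi-\Psi'\|_F}$. Hence the class
$$\mathcal U_h=\{W,\ W^2/L:W\in\mathcal W_h\}$$
has log covering number $O(d^2\log(2\beta dL/\varepsilon))$ at scale $\varepsilon\le1$.

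**A uniform inequality.** Fix $h$, a function $F\in\mathcal U_{h+1}$, and a vector $y$ with $\|y\|\le\beta L\sqrt d$. Put
$$\chi_i=F(s_{h+1}^i)-P_hF(z_h^i),\qquad\alpha_i=\mathrm{clip}_{[-1/L,1/L]}\big(\langle y,x_h^i\rangle/v_h^i\big).$$
The coefficient $\alpha_i$ is known before $s_{h+1}^i$ is drawn, and $|\alpha_i\chi_i|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum_i(\alpha_i\chi_i-\alpha_i^2P_hF^2(z_h^i))$ is a supermartingale. We stop it when the epoch ends.

Moving $y$ and $F$ by $\varepsilon$ changes each summand by at most $7L\varepsilon$. Take nets at scale $\varepsilon=1/(7KL)$, and apply Ville's maximal inequality with a union bound over the nets, $h$ and $t$. Together with (9), this shows that with probability at least $1-\delta/(2KH)$, for all epochs and all $h,k,y,F$,
$$\sum_i\alpha_i\chi_i\le\sum_i\alpha_i^2P_hF^2(z_h^i)+\ell,\qquad\Big\|\sum_i\frac{x_h^i}{v_h^i}\big(\hat r_h^i-r_h(z_h^i)\big)\Big\|_{(\Lambda_h^k)^{-1}}\le\sqrt\ell.\tag{11}$$
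Here $\ell=Cd^2\log(2\beta dKH/\delta)\ge d^2$ for an absolute constant $C$, because $L\le2KH$. We choose $c_\beta$ so that $\beta\ge9\sqrt\ell$.

**Induction.** On this event, we prove the following by induction on increasing $k$ and, for each $k$, on decreasing $h$:

- the inequalities (6) hold at $(k,h)$;
- $W_h^k\in\mathcal W_h$, and $W_h^k\le3W_h^i$ for all $t\le i\le k$.

The second statement is trivial at $h=H+1$.

Let $F$ be $W_{h+1}^k$ or $(W_{h+1}^k)^2/L$. In either case, $0\le F\le3W_{h+1}^i$. By (5), and by (6) at $(i,h)$,
$$P_hF^2(z_h^i)\le9P_h(W_{h+1}^i)^2(z_h^i)\le9v_h^i.$$
Write $\Lambda=\Lambda_h^k$ and $S=\sum_ix_h^i\chi_i/v_h^i$. If $S\ne0$, take
$$y=\frac{\sqrt\ell}3\,\frac{\Lambda^{-1}S}{\|S\|_{\Lambda^{-1}}}.$$
Then $\|y\|_\Lambda=\sqrt\ell/3\le\beta$, so $\|y\|\le\beta L\sqrt d$. Since $\Lambda\succeq\Lambda_h^i$, we also have $|\langle y,x_h^i\rangle|\le b_h^i(z_h^i)\le v_h^i/L$. The clipping in $\alpha_i$ is therefore inactive, and (11) gives
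$$\frac{\sqrt\ell}3\|S\|_{\Lambda^{-1}}\le9\|y\|_\Lambda^2+\ell=2\ell.$$
Thus $\|S\|_{\Lambda^{-1}}\le6\sqrt\ell$.

By Assumption 2.1, both regression targets have linear means, with parameters of norm at most $2L\sqrt d$. Regularization therefore contributes at most $2$ to the error in $\Lambda$-norm. The total error of each regression is at most $6\sqrt\ell+\sqrt\ell+2\le\beta$. This proves (6). It also gives $\|\theta_h^k\|\le3\beta L\sqrt d$, so $W_h^k\in\mathcal W_h$.

Finally, let $\tilde Q$ denote the function in line 4 before clipping. By (6) and $b_h^k\le b_h^i$,
$$0\le\tilde Q_h^k\le r_h+\lambda q_h+P_hW_{h+1}^k+3b_h^k\le3\big(r_h+\lambda q_h+P_hW_{h+1}^i+b_h^i\big)\le3\tilde Q_h^i.$$
Clipping and maximizing over the same set $\mathcal D_h(s)$ give $W_h^k\le3W_h^i$. $\square$

### D.3 Main proof

**Safety.** Whenever $c_h\in\mathcal V_h$, step $h$ is a violation with conditional probability at most $\eta$. By (1), the probability of any violation is at most $\delta/(2KH)+KH\eta\le\delta$.

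**Optimism.** Let $\mathcal E_k$ be the event that the current version space contains the true costs and that (6) holds in episode $k$ for all $h$. This event is determined before episode $k$ and fails with probability at most $\delta/(KH)$. Its failures contribute at most one to the regret.

On $\mathcal E_k$,
$$\min\{L,\ r_h+\lambda q_h+P_hW_{h+1}^k\}\le Q_h^k\le r_h+\lambda q_h+P_hW_{h+1}^k+3b_h^k.\tag{12}$$
For $\pi\in\Pi_\eta(\mathcal V)$, let $I_h^\pi$ be the probability of an alarm from step $h$ onward, given the state or the state-action pair. Then $I_h^\pi\le q_h+P_hI_{h+1}^\pi$ and $Q_h^\pi+\lambda I_h^\pi\le L$. Backward induction with (12) gives $Q_h^k\ge Q_h^\pi+\lambda I_h^\pi$. By (3),
$$W_1^k(s_1)\ge V^*-\lambda/K.$$

**Decomposition.** Define
$$U_h^k(s)=\mathbb E^{\pi^k}\Big[\sum_{j\ge h}(\lambda q_j+3b_j^k)(z_j)\ \Big|\ s_h=s\Big]\ge0.$$
On $\mathcal E_k$, the upper bound in (12) gives $W_h^k\le V_h^{\pi^k}+U_h^k$. Put
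$$\mathcal T_1=14\lambda\beta_cHD,\qquad\mathcal T_2=\mathbb E\sum_{k,h}\mathbf 1_{\mathcal E_k}b_h^k(z_h^k)<\infty.$$
Lemma 6.2 gives $\mathbb E\sum_k\mathbf 1_{\mathcal E_k}U_1^k(s_1)\le\mathcal T_1+3\mathcal T_2$. Therefore
$$\mathrm{Regret}(K)\le1+\lambda+\mathcal T_1+3\mathcal T_2.\tag{13}$$

**Bounding $\mathcal T_2$.** On $\mathcal E_k$, we have $W_h^k\le H+\min\{L,U_h^k\}$, so $(W_h^k)^2\le2H^2+2LU_h^k$. By (5) and (6),
$$v_h^k\le1+P_h(W_{h+1}^k)^2(z_h^k)+2Lb_h^k(z_h^k).$$
Given the earlier episodes, the expectation of $U_{h+1}^k(s_{h+1}^k)$ is at most $U_1^k(s_1)$. Hence
$$\mathbb E\sum_{k,h}\mathbf 1_{\mathcal E_k}v_h^k\le3KH^3+2LH\mathcal T_1+8LH\mathcal T_2.$$

Next, $v_h^k\ge Lb_h^k(z_h^k)$ and $\beta\ge\sqrt d$ imply $\|x_h^k\|_{(\Lambda_h^k)^{-1}}^2/v_h^k\le1$. Applying (10) to each step and epoch gives
$$\sum_{k,h}\frac{b_h^k(z_h^k)^2}{v_h^k}\le\frac\Xi H,\qquad\Xi:=2\beta^2dH^2(HD+1)\log(1+KL^2)=\tilde O(d^3H^3D).$$
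By Cauchy–Schwarz, $\mathcal T_2^2\le\Xi(3KH^2+2L\mathcal T_1+8L\mathcal T_2)$. It follows that
$$\mathcal T_2\le8L\Xi+H\sqrt{3\Xi K}+\sqrt{2L\Xi\mathcal T_1}\le9L\Xi+H\sqrt{3\Xi K}+\mathcal T_1/2.$$

**Final step.** Substituting into (13) and using $L\le2\lambda$,
$$\mathrm{Regret}(K)\le1+3H\sqrt{3\Xi K}+\lambda\,(1+54\Xi+35\beta_cHD).\qquad\square$$

## E Proof of Theorem 5.5

**Part 1.** Fix $\mathcal V\ni M$ and a learner of risk $(\eta/K)^2$. Put
$$N=\sum_k\mathbb E_MZ_1^k\ge1,\qquad p=\frac1N\sum_k\mathbb E_M[Z_1^kp_k].$$
For each $M'\in\mathcal V$, Lemma 6.1 gives
$$N\varrho_{M'}(p)=\sum_k\mathbb E_M[Z_1^k\varrho_{M'}(p_k)]\le\eta.$$
So $p\in\Pi_\eta(\mathcal V)$. As in (7), telescoping gives $N(I_{M,\mathcal V}(p)+1/K)\ge1$. Also,
$$N(V_M^*-V_M^p)=\sum_k\mathbb E_M[Z_1^k(V_M^*-V_M^{p_k})]\le\mathrm{Regret}^+(K).$$
The ratio at $p$ is therefore at most $\mathrm{Regret}^+(K)$.

**Part 2: the learner.** Let $\hat M_k$ be the maximum-likelihood model before episode $k$. Let $\mathcal V_k$ contain the models whose squared Hellinger distances to $\hat M_k$, summed over all past steps, total at most $\beta_{\mathcal M}$. The learner chooses
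$$(M_k,p_k)\in\operatorname*{arg\,max}_{M'\in\mathcal V_k,\ p\in\Pi_\eta(\mathcal V_k)}\big[V_{M'}^p+\lambda I_{M',\mathcal V_k}(p)\big].$$

**Safety.** For each $M'$, the product over steps of $\sqrt{dM'/dM}\,e^{\mathrm{Hel}^2/2}$ is a supermartingale under $M$, because $\mathbb E_M\sqrt{dM'/dM}=1-\mathrm{Hel}^2/2$. The likelihood ratio of $\hat M_k$ to $M$ is at least one. Ville's inequality and a union bound thus show that $M\in\mathcal V_k$ for all $k$ with probability at least $1-\eta/(2KH)$. The learner therefore has risk $2\eta$, and episodes with $M\notin\mathcal V_k$ contribute at most one to the regret.

**Total uncertainty.** Let $e_h^k(z)$ be the largest squared Hellinger distance at $(h,z)$ between two models in $\mathcal V_k$. Their past squared distances total at most $4\beta_{\mathcal M}$. By the definition of $u_h^k$ and the bound $\mathrm{Hel}^2\le2$, we have $e_h^k(z_h^k)\le5\beta_{\mathcal M}u_h^k$. With $\varepsilon_k=\mathbb E_M^{p_k}\sum_he_h^k(z_h)$, this gives
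$$\mathbb E\sum_k\varepsilon_k\le5\beta_{\mathcal M}HD.\tag{14}$$

**Comparing the two models.** Suppose $M\in\mathcal V_k$. For $0\le j\le H$, consider the law of an episode under $p_k$ that uses $M$ for the first $j$ steps and $M_k$ afterwards. Laws $j-1$ and $j$ differ in one kernel, and their squared Hellinger distance is at most $\mathbb E_M^{p_k}e_j^k(z_j)$. By the triangle inequality and Cauchy–Schwarz, the episode laws under $M$ and $M_k$ are at Hellinger distance at most $\sqrt{H\varepsilon_k}$.

For $X\in[0,1]$, we have $|\mathbb E_PX-\mathbb E_{P'}X|\le\mathrm{Hel}(P,P')$ and $\mathbb E_{P'}X\le2\mathbb E_PX+2\mathrm{Hel}^2(P,P')$. Assumption 5.4 gives $I_{M,\mathcal V_k}(p_k)\le\kappa\varepsilon_k$. Hence
$$V_{M_k}^{p_k}-V_M^{p_k}\le H\sqrt{H\varepsilon_k},\qquad I_{M_k,\mathcal V_k}(p_k)\le2(\kappa+H)\varepsilon_k.\tag{15}$$
By (3) and the choice of $(M_k,p_k)$,
$$V_M^*-V_M^{p_k}\le\lambda/K+H\sqrt{H\varepsilon_k}+2\lambda(\kappa+H)\varepsilon_k.$$
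The right side is nonnegative. Summing over $k$ with (14) and Cauchy–Schwarz proves Part 2.

**Part 3.** Treat pairs $(\pi,g)$ as policies. Admissible distributions exist because $g=H$ is always valid. Keep the sets $\mathcal V_k$, and choose
$$(M_k,p_k)\in\operatorname*{arg\,min}_{M'\in\mathcal V_k,\ p\in\Pi_\eta(\mathcal V_k)}\frac{\mathbb E_pg}{I_{M',\mathcal V_k}(p)+1/K}.$$
This learner has risk $2\eta$, as before.

Suppose some learner of risk $(\eta/K)^2$ has $\mathbb E_M\sum_kg_k\le R$. For every $\mathcal V\ni M$, the construction of Part 1 yields an admissible $p$ with
$$\mathbb E_pg\le R/N\le R\big(I_{M,\mathcal V}(p)+1/K\big).$$
So the minimum above is at most $R$ whenever $M\in\mathcal V_k$. Inequalities (14) and (15) hold for any choice of $M_k\in\mathcal V_k$ and $p_k$. Therefore, on these episodes,
$$\mathbb E_{p_k}g\le R\big(2(\kappa+H)\varepsilon_k+1/K\big).$$
By (14), they contribute at most $AR$ in expectation. The remaining episodes contribute at most one. $\square$
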